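\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\bigO}{{\mathcal O}}
\DeclareMathOperator{\sd}{sd}

\title{Estimating a homogenized diffusion coefficient: a short proof of the $p$-variation error rate.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $L_2$-error of the $p$-variation estimates that Papavasiliou proposed for the diffusion coefficient of a homogenized Ornstein-Uhlenbeck system. The main theorem of that work gives an exact formula for the error when $p>1$, and hence the rate $\epsilon^{(2-\alpha)/2}$ on a time horizon $\epsilon^\alpha$. First, we review this theorem, which is false as stated. Then, we give a short and elementary proof of the rate for $1\le p<2$, together with an asymptotic version of the formula. For $p\ge2$, we show that no normalizing constant gives a polynomial rate. Our method yields the rate for every $p\ge1$ if the supremum over partitions is replaced by the sum over the zero-crossings of the fast variable.
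\end{abstract}

\section{Introduction}

A coarse-grained model describes a multiscale system only above a certain scale, while the data used to fit it also contain the scales below. Estimators that are natural for the coarse-grained model can therefore fail. For example, the slow variable may be differentiable, and so have no quadratic variation, although its homogenization limit is a Brownian motion. Subsampling removes this difficulty (see \cite{PS}), but the right sampling step depends on the scale separation parameter $\epsilon$.

An alternative was proposed by Papavasiliou in \cite{P}: use the total $p$-variation, a supremum over all partitions of the observation window $[0,T]$. The main theorem there (Theorem 3.3) concerns a multiscale Ornstein-Uhlenbeck process. It states that, for $p>1$, the squared $L_2$-error of the resulting estimate is an explicit multiple of $\epsilon^2/T$, so that the error is of order $\epsilon^{(2-\alpha)/2}$ when $T=\epsilon^\alpha$. The argument goes through zero-crossings, first-passage densities and the inversion of hypergeometric Laplace transforms. We know of no other proof. The result is quoted in \cite{MP}, where a related estimate is shown to be asymptotically unbiased and its error is studied numerically.

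We cannot prove the theorem as it is stated, because it is false: the formula is not an identity, and the rate fails for every $p\ge2$. We will prove both of these facts. Our main contribution is a short proof of the rate in the whole range where it holds, namely $1\le p<2$, and of the formula as an asymptotic equivalence. The constants have to be corrected, and we obtain them as limits rather than in closed form.

The idea is that cutting the path in two changes the $p$-th power of its total $p$-variation by an amount that is bounded in $L_2$. The two pieces are nearly independent, so the mean and the variance are nearly additive, and hence nearly linear, in time. Only Gaussian tail bounds and standard inequalities are needed for the rate. Girsanov's theorem is used to show that it is sharp. Estimating a variance by splitting a path in this way is a known technique: it was used for the range of a random walk in \cite{LeGall} and for the capacity of the range in \cite{ASS}. The passage from nearly additive to nearly linear is the doubling argument of \cite{Hyers,Aoki}.

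In section \ref{review}, we describe the model, the statement made in \cite{P} and the gap in its proof. We also recall what is known for random walks.

In section \ref{main}, we prove the corrected theorem (sections \ref{moments} and \ref{small p}). Then, we show that it does not extend to $p\ge2$. Finally, we recover the rate for all $p\ge1$ for the sum over zero-crossings, which is the quantity that the computations of \cite{P} actually address. No result of \cite{P} is used.

\section{The $p$-variation of multiscale diffusions: A review}
\label{review}

In this section, we fix the notation and discuss the earlier results.

\subsection{The model and the estimates}

The data come from the system
\begin{equation}
\label{system}
dY^{1}_t=\frac{\sigma}{\epsilon}Y^{2}_t\,dt,\qquad
dY^{2}_t=-\frac{1}{\epsilon^2}Y^{2}_t\,dt+\frac1\epsilon\,dW_t,
\end{equation}
where $\sigma>0$ and the initial values $y_1,y_2$ are fixed. As $\epsilon\to0$, the slow variable $Y^1$ converges to $y_1+\sigma W$. The total $p$-variation of a path $x$ is
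\[
D_p(x)_T=\sup_{0=t_0<\dots<t_n=T}\Big(\sum_{i=1}^n|x_{t_i}-x_{t_{i-1}}|^p\Big)^{1/p}.
\]
For $p\ge1$, it is a seminorm in $x$ and it is non-increasing in $p$. The $p$-variation estimate of $\sigma^p$ is
\begin{equation}
\label{estimate}
\hat\sigma^p=\frac{D_p(Y^1)_T^p}{C_p(T)},\qquad C_p(T)=\sigma^{-p}\,\E\big(D_p(Y^1)_T^p\big).
\end{equation}
Note that $C_p(T)$ does not depend on $\sigma$. It is asserted in \cite{P} that, for $p>1$, we have $C_p(T)=c_p\epsilon^{p-2}T$ and
\begin{equation}
\label{claim}
\E\left(\hat\sigma^p-\sigma^p\right)^2=\sigma^{2p}\,\frac{\epsilon^2}{T}\,E(p).
\end{equation}
Here $c_p$ and $E(p)$ are explicit continuous functions of $p$, with $c_2=1$ and $E(2)=10\log2$. The computation is made under the simplifying assumption $Y^2_0=Y^2_T=0$, which we call the \emph{pinned case}.

The derivation of (\ref{claim}) replaces the supremum by the sum over all zero-crossings of $Y^2$, on the grounds that refining a partition increases the sum. For $p>1$, this fails even for partitions made of local extrema. Three consecutive monotone pieces with increments $1,-\delta,1$ contribute $2+\delta^p$. Their union contributes $(2-\delta)^p$, which is larger if $\delta$ is small. The derivation also treats the crossing times as if they were independent of $W$.

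\subsection{Related results}

For centered independent summands with bounded $p$-th moments and $1\le p<2$, Bretagnolle \cite{Bretagnolle} showed that the $p$-th power of the total $p$-variation of the partial sums has a mean that grows at most linearly. Theorem \ref{th:moments} below is of the same nature, but it also controls the variance. For $p=2$, Qian \cite{Qian} found an additional iterated logarithm. We will use the following sharp form of that result, and only in section \ref{large p}.

\begin{theorem}[\cite{LL}]
\label{th:LL}
Let $(B_n)_{n\ge0}$ be a random walk with i.i.d.\ standard Gaussian steps. Then, almost surely,
\[
\lim_{N\to\infty}\frac{1}{2N\log\log N}\ \max_{0=n_0<\dots<n_k=N}\ \sum_{i=1}^k(B_{n_i}-B_{n_{i-1}})^2=1 .
\]
\end{theorem}

Finally, Manikas and Papavasiliou \cite{MP} drop the supremum and add up the squared increments between consecutive local extrema of discretely observed data. They prove that this estimate is asymptotically unbiased, and their simulations indicate an error of order $\epsilon$ for $T=1$. We treat its continuous-time counterpart in section \ref{crossings}.

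\section{The error of the $p$-variation estimate}
\label{main}

We start by scaling out the parameters. Set $U_t=Y^2_{\epsilon^2t}$ and $X_t=\int_0^tU_s\,ds$. Then
\[
dU_t=-U_t\,dt+dB_t,\qquad Y^1_{\epsilon^2t}=y_1+\epsilon\sigma X_t,
\]
where $B_t=W_{\epsilon^2t}/\epsilon$ is a Brownian motion, with filtration $({\mathcal F}_t)$. Let $V[s,t]=V[t,s]$ be the $p$-th power of the total $p$-variation of $X$ between times $s$ and $t$, and let $V_t=V[0,t]$. Thus
\begin{equation}
\label{scaling}
D_p(Y^1)_T^p=\epsilon^p\sigma^pV_L,\qquad L=\frac{T}{\epsilon^2}.
\end{equation}
Joining partitions shows that $V$ is superadditive: $V[r,s]+V[s,t]\le V[r,t]$ for $r\le s\le t$.

Unless we say otherwise, $y_2=0$ and the process is not pinned. Then $U_t=\int_0^te^{-(t-s)}dB_s$ is a centered Gaussian process, and
\begin{equation}
\label{gauss}
0\le\E(U_sU_t)\le\tfrac12e^{-|t-s|},\qquad\text{so that}\qquad\E(X_t-X_s)^2\le|t-s|.
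\end{equation}
We write $\|\cdot\|_q$ for the $L_q$-norm and $\sd$ for the standard deviation. The letter $C$ denotes finite constants that depend only on $p$ and $y_2$.

\subsection{Moments of the total $p$-variation}
\label{moments}

The error of the estimate will be read off from the following:

\begin{theorem}
\label{th:moments}
Let $1\le p<2$ and $\theta=1-\frac1p$, so that $\theta<\frac12$. There are constants $\gamma_p>0$ and $\kappa_p\ge\frac{3p-2}{\sqrt2}\gamma_p$, depending only on $p$, such that, as $L\to\infty$,
\begin{equation}
\label{two moments}
\E V_L=\gamma_pL+\bigO(L^\theta),\qquad\sd(V_L)=\kappa_p\sqrt L+\bigO(L^\theta).
\end{equation}
This holds for every $y_2$, and also in the pinned case.
\end{theorem}

We need two lemmas. The first bounds the cost of a cut. A long interval of length $r$ contributes about $r^{p/2}$ if it is kept whole, and about $r$ if it is divided into unit steps. So, for $p<2$, only short intervals across the cut should matter.

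\begin{lemma}
\label{cut}
Let $1\le p<2$. For all $0\le b\le d$, we have $\|V_d-V_b-V[b,d]\|_2\le C$.
\end{lemma}

\begin{proof}
Set
\[
R=\sup_{t\ge0}\big(2|X_t-X_b|^p-V[b,t]\big).
\]
Every partition of $[0,d]$ has an interval $[s,t]$ that contains $b$, and
\[
|X_t-X_s|^p\le2|X_s-X_b|^p+2|X_t-X_b|^p\le V[s,b]+V[b,t]+2R.
\]
The other intervals contribute at most $V[0,s]+V[t,d]$. By superadditivity,
\[
0\le V_d-V_b-V[b,d]\le2R.
\]
For any $c>0$, we have $R\le\xi+\eta$, where
\[
\xi=\sup_{t\ge0}\big(c|t-b|-V[b,t]\big),\qquad\eta=\sup_{t\ge0}\big(2|X_t-X_b|^p-c|t-b|\big).
\]
Both are non-negative. We will bound them in $L_2$, uniformly in $b$.

Given ${\mathcal F}_s$, the increment $X_{s+1}-X_s$ is Gaussian with the same variance as $X_1$. Whatever its mean, its modulus exceeds $1$ with conditional probability at least $\Prob(|X_1|>1)>0$. So we can fix $c>0$ such that
\[
\E\big(e^{-|X_{s+1}-X_s|^p}\,\big|\,{\mathcal F}_s\big)\le e^{-2c}\qquad\text{for all } s\ge0.
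\]
Dividing $[s,s+n]$ into unit steps and conditioning $n$ times gives
\begin{equation}
\label{laplace}
\E\,e^{-V[s,s+n]}\le e^{-2cn}.
\end{equation}
Rounding $t-b$ towards zero to an integer $n$, we get
\[
\E\,e^{\xi}\le\sum_{n\in{\mathbb Z},\ n\ge-b}e^{c(|n|+1)}\,\E\,e^{-V[b,b+n]}\le\sum_{n\in{\mathbb Z}}e^{c-c|n|}<\infty .
\]

Next, $f(t)=2|X_t-X_b|^p-c|t-b|$ is locally Lipschitz and $f(b)=0$, so
\[
\eta\le\int_0^\infty|f'(t)|\,{\bf 1}_{\{f(t)>0\}}\,dt,\qquad|f'(t)|\le2p|X_t-X_b|^{p-1}|U_t|+c.
\]
Let $r=|t-b|$. By (\ref{gauss}), the last expression has $L_4$-norm at most $C(1+r)$, and the Gaussian tail bound gives $\Prob(f(t)>0)\le2\exp(-c'r^{2/p-1})$ with $c'=\frac12(c/2)^{2/p}$. By the Minkowski and Cauchy-Schwarz inequalities,
\[
\|\eta\|_2\le C\int_0^\infty(1+r)\exp\big(-\tfrac{c'}4r^{2/p-1}\big)\,dr,
\]
which is finite because $p<2$.
\end{proof}

\begin{lemma}
\label{doubling}
Let $(F_L)_{L>0}$ be non-negative random variables in $L_2$ and let $0\le\theta<\frac12$. Suppose that for all $L,M>0$ there is a random variable $F'$, independent of $F_L$ and distributed like $F_M$, such that
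\[
\|F_{L+M}-F_L-F'\|_2\le C(1+L+M)^\theta .
\]
Then there are $\gamma,\kappa\ge0$ such that $\E F_L=\gamma L+\bigO(L^\theta)$ and $\sd(F_L)=\kappa\sqrt L+\bigO(L^\theta)$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Take either $\phi(L)=\E F_L$ and $r=1$, or $\phi(L)=\sd(F_L)$ and $r=2$. Means and variances of independent variables add, so in both cases
\begin{equation}
\label{nearly}
\big|\phi(L+M)-(\phi(L)^r+\phi(M)^r)^{1/r}\big|\le C(1+L+M)^\theta .
\end{equation}
Set $\phi_k(L)=2^{-k/r}\phi(2^kL)$. Using (\ref{nearly}) with both lengths equal to $2^{k-1}L$, we find
\[
|\phi_k(L)-\phi_{k-1}(L)|\le C(1+L)^\theta\,2^{-k(1/r-\theta)} .
\]
This is summable in $k$, so $\phi_k(L)$ has a limit $\Phi(L)=\phi(L)+\bigO((1+L)^\theta)$. Now use (\ref{nearly}) with lengths $2^kL$ and $2^kM$, divide by $2^{k/r}$ and let $k\to\infty$. We get $\Phi(L+M)^r=\Phi(L)^r+\Phi(M)^r$. A non-negative additive function on $(0,\infty)$ is monotone and therefore linear, so $\Phi(L)=\Phi(1)L^{1/r}$.
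\end{proof}

\begin{proof}[Proof of Theorem \ref{th:moments}]
Cutting at the integers with Lemma \ref{cut} and using $V[k,k+1]\le(\int_k^{k+1}|U_t|\,dt)^p$, we see that $\|V_t\|_2\le C(1+t)$.

Suppose that $\tilde U$ satisfies $\int_s^t|\tilde U_u-U_u|\,du\le G$ with $\|G\|_{2p}\le C$, and define $\tilde V$ from $\tilde U$ as $V$ was defined from $U$. Since $D_p$ is a seminorm bounded by $D_1$, the $p$-th roots of $\tilde V[s,t]$ and $V[s,t]$ differ by at most $G$. The mean value theorem and H\"older's inequality give
\begin{equation}
\label{perturb}
\|\tilde V[s,t]-V[s,t]\|_2\le p\,\|G\|_{2p}\,\big\|V_t^{1/p}+G\big\|_{2p}^{p-1}\le C(1+t)^\theta .
\end{equation}

We apply this on $[L,L+M]$, with
\[
\tilde U_u=U_u-e^{-(u-L)}U_L=\int_L^ue^{-(u-v)}dB_v,\qquad G=|U_L|.
\]
The variable $V'=\tilde V[L,L+M]$ is independent of $V_L$ and distributed like $V_M$. By Lemma \ref{cut} and (\ref{perturb}),
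\[
\|V_{L+M}-V_L-V'\|_2\le C(1+L+M)^\theta .
\]
Lemma \ref{doubling} now gives (\ref{two moments}). By (\ref{laplace}) and Jensen's inequality, $\gamma_p\ge2c>0$.

The process started from $y_2$ is $U_u+y_2e^{-u}$. By Gaussian conditioning, the pinned process on $[0,L]$ has the law of $U_u-U_L\sinh u/\sinh L$. Thus (\ref{perturb}), with $G=|y_2|$ or $G=|U_L|$, extends (\ref{two moments}) to these cases with the same constants.

It remains to bound $\kappa_p$ from below, which is needed only for sharpness. We use the Cram\'er-Rao argument for the rate of mean reversion. Fix $L$, and set
\[
m(L)=\E V_L,\qquad Q=\int_0^LU_t^2\,dt,\qquad J=\int_0^LU_t\,dB_t=\tfrac12(U_L^2-L)+Q.
\]
The process $\lambda^{-1/2}U_{\lambda t}$ solves the equation for $U$ with the drift multiplied by $\lambda$, and its integral is $\lambda^{-3/2}X_{\lambda t}$. So, for $\lambda$ near $1$, Girsanov's theorem gives
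\[
\lambda^{-3p/2}\,m(\lambda L)=\E\Big(V_L\,e^{-(\lambda-1)J-\frac12(\lambda-1)^2Q}\Big).
\]
By (\ref{gauss}) and Jensen's inequality, $Q$ and $|J|$ have exponential moments of small order. This gives Novikov's condition and allows us to differentiate at $\lambda=1$. Hence $m$ is differentiable and, since $\E J=0$ and $\E J^2\le L/2$,
\[
\tfrac{3p}2\,m(L)-Lm'(L)=\E(V_LJ)\le\sd(V_L)\sqrt{L/2}.
\]
Choose $L_n\in(n,2n)$ with $m'(L_n)=(m(2n)-m(n))/n$, which tends to $\gamma_p$. Taking $L=L_n$, dividing by $L_n$ and letting $n\to\infty$, we get $(\frac{3p}2-1)\gamma_p\le\kappa_p/\sqrt2$.
\end{proof}

\subsection{The estimates for $p<2$}
\label{small p}

By (\ref{estimate}) and (\ref{scaling}), we have $\hat\sigma^p=\sigma^pV_L/\E V_L$. Setting ${\mathcal E}(p)=\kappa_p^2/\gamma_p^2$, Theorem \ref{th:moments} gives
\[
\frac{\E(\hat\sigma^p-\sigma^p)^2}{\sigma^{2p}}=\left(\frac{\kappa_p\sqrt L+\bigO(L^\theta)}{\gamma_pL+\bigO(L^\theta)}\right)^2=\frac1L\left({\mathcal E}(p)+\bigO\big(L^{\theta-\frac12}\big)\right).
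\]
If we divide $V_L$ by $\gamma_pL$ instead of $\E V_L$, the squared bias is $\bigO(L^{2\theta-2})$, which is absorbed in the remainder. We have thus proved the corrected form of the main theorem of \cite{P}:

\begin{theorem}
\label{th:main}
Let $1\le p<2$. For every $y_2$, and also in the pinned case,
\begin{equation}
\label{error}
\E\left(\hat\sigma^p-\sigma^p\right)^2=\sigma^{2p}\,\frac{\epsilon^2}{T}\left({\mathcal E}(p)+\bigO\Big(\big(\epsilon^2/T\big)^{\frac1p-\frac12}\Big)\right)\quad\text{as }\ \frac{T}{\epsilon^2}\to\infty,
\end{equation}
where $\frac12(3p-2)^2\le{\mathcal E}(p)<\infty$. The same holds if $C_p(T)$ is replaced by $\gamma_p\epsilon^{p-2}T$. In particular, for $T=\epsilon^\alpha$ with $\alpha<2$, the $L_2$-error is of exact order $\epsilon^{\frac{2-\alpha}2}$.
\end{theorem}

Note that the constant in (\ref{claim}) has to be changed: as $p\uparrow2$, our lower bound on ${\mathcal E}(p)$ tends to $8$, while $E(p)$ tends to $10\log2<7$. Also, no constant makes (\ref{claim}) an identity, for any $p\ge1$. Indeed, let $y_2=0$ and $L\to0$, with or without pinning. Then $\E U_t^2\le L$ on $[0,L]$ and $\E X_L^2$ is of order $L^3$. Since $|X_L|^p\le V_L\le(\int_0^L|U_t|\,dt)^p$, both $\E V_L$ and $\|V_L\|_2$ are of order $L^{3p/2}$. So the left side of (\ref{claim}) is positive and stays bounded, while $\epsilon^2/T\to\infty$.

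We also recover the other theorem of \cite{P} (Theorem 3.1 there), which says that at scale $\epsilon^\alpha$ the critical exponent is $2-\alpha$. For $1\le p<2$ and $T=\epsilon^\alpha$ with $\alpha<2$,
\[
D_p(Y^1)_T^p=\sigma^p\epsilon^{p+\alpha-2}\,\frac{V_L}{L},\qquad\frac{V_L}L\to\gamma_p\ \text{ in } L_2 .
\]
For $p<1$, every non-constant continuous path has infinite total $p$-variation. Thus, for $0<\alpha\le1$, $D_p(Y^1)_T$ has a finite positive limit in probability if $p=2-\alpha$, and an infinite one if $p<2-\alpha$. The range $1<\alpha<2$ printed in \cite{P} cannot be kept, since it gives $2-\alpha<1$.

\subsection{The estimates for $p\ge2$}
\label{large p}

We now show that the restriction $p<2$ is necessary. First, we compare $X=B-U$ with a random walk. Set
\[
H_t=X_t-B_{\lfloor t\rfloor}=X_t-X_{\lfloor t\rfloor}-U_{\lfloor t\rfloor},\qquad h_k=|U_k|+\int_k^{k+1}|U_s|\,ds.
\]
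On the cell $[k,k+1)$, both $|H|$ and the total variation of $H$ are at most $h_k$. In any partition, the squared increments of $H$ inside this cell add up to at most $h_k^2$. A squared increment from cell $j$ to another cell $k$ is at most $2h_j^2+2h_k^2$, and each cell is entered and left at most once. So $D_2(H)_L^2\le5\sum_{k\le L}h_k^2$, which has mean $\bigO(L)$. By Theorem \ref{th:LL} and the triangle inequality,
\begin{equation}
\label{loglog}
\frac{D_2(X)_L^2}{2L\log\log L}\to1\quad\text{in probability.}
\end{equation}
Changing $y_2$ or pinning alters $D_2(X)_L$ and $X_L$ by at most $|y_2|$ or $|U_L|$. So, in all cases, (\ref{loglog}) holds and $X_L$ is Gaussian with bounded mean and variance $L(1+o(1))$.

Let $p\ge2$ and $\beta=(3L\log\log L)^{p/2}$. Since $D_p\le D_2$, we have $\Prob(V_L\le\beta)\to1$. Take any number $a>0$. If $a\ge2\beta$, then
\[
\E(V_L/a-1)^2\ge\tfrac14\,\Prob(V_L\le\beta).
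\]
If $a<2\beta$, then $X_L^2\ge12L\log\log L$ implies $V_L\ge|X_L|^p\ge4\beta>2a$, so
\[
\E(V_L/a-1)^2\ge\Prob\big(X_L^2\ge12L\log\log L\big)=(\log L)^{-6+o(1)}.
\]
Together with (\ref{scaling}), this proves the following:

\begin{theorem}
\label{th:false}
Let $p\ge2$, and replace $C_p(T)$ in (\ref{estimate}) by any positive deterministic function of $T$ and $\epsilon$. For every $y_2$, and also in the pinned case,
\[
\E\left(\hat\sigma^p-\sigma^p\right)^2\ge\sigma^{2p}\big(\log(T/\epsilon^2)\big)^{-7}
\]
once $T/\epsilon^2$ is large enough. Moreover, with the choice $C_2(T)=T$ made in \cite{P}, the estimate $\hat\sigma^2$ tends to infinity in probability as $T/\epsilon^2\to\infty$.
\end{theorem}

\subsection{Estimating $\sigma$ from the zero-crossings}
\label{crossings}

The case $p=2$ is singled out in \cite{P} because its normalization does not involve $\epsilon$. We can recover this feature, and the rate for all $p\ge1$, by giving up the supremum. Let $y_2=0$, without pinning, and set
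\[
S_L=\sum_I\Big|\int_IU_t\,dt\Big|^p,
\]
where $I$ goes through the connected components of $\{t\in(0,L):U_t\ne0\}$. We check that Lemma \ref{doubling} applies to $S$.

For $0<s<t$, let $N_{s,t}$ be the event that $U$ has no zero in $[s,t]$. Changing the sign of $U$ after its first zero following $s$ preserves its law. Thus, for $\psi(u)=u$ or $\psi(u)={\rm sgn}(u)$,
\begin{equation}
\label{reflection}
\E\big(\psi(U_s)\psi(U_t){\bf 1}_{N_{s,t}}\big)=\E\big(\psi(U_s)\psi(U_t)\big).
\end{equation}
If $\rho\ge0$ is the correlation of $U_s$ and $U_t$, the second choice gives
\[
\Prob(N_{s,t})=\tfrac2\pi\arcsin\rho\le\rho\le e^{-(t-s)}.
\]
The increment of $X$ since the last zero of $U$ is $A_t=\int_0^tU_s{\bf 1}_{N_{s,t}}\,ds$. It is bounded in every $L_q$, since $\|A_t\|_q\le\int_0^t\|U_s\|_{2q}\,e^{-(t-s)/(2q)}ds$. Integrating over each component, we find that
\[
S_L=\int_0^Lp|A_t|^{p-1}|U_t|\,dt,
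\]
and the integrand is bounded in $L_4$.

Let $L+\tau$ be the first zero of $U$ after $L$. Then $\Prob(\tau>r)\le e^{-r}$, so for every fixed $t$ the Minkowski and Cauchy-Schwarz inequalities give
\[
\|S_{t+\tau}-S_t\|_2\le C\int_0^\infty\Prob(\tau>r)^{1/4}\,dr\le C.
\]
By the strong Markov property, $S'=S_{L+\tau+M}-S_{L+\tau}$ is independent of $S_L$ and distributed like $S_M$. Since
\[
S_{L+M}-S_L-S'=(S_{L+\tau}-S_L)-(S_{L+M+\tau}-S_{L+M}),
\]
Lemma \ref{doubling} applies with $\theta=0$. We call the resulting constants $\gamma_p^*$ and $\kappa_p^*$.

To see that $\gamma_p^*>0$, let $t_0=0$ and let $t_{k+1}$ be the first zero of $U$ after $t_k+1$. The durations $t_{k+1}-t_k$ are i.i.d.\ with finite mean, and the increments $S_{t_{k+1}}-S_{t_k}$ are i.i.d.\ and positive. By the Law of Large Numbers, $\liminf S_L/L>0$ almost surely, and Fatou's lemma gives $\gamma_p^*>0$. The functional $S$ scales in time and space exactly as $V$ does, so the Cram\'er-Rao argument of section \ref{moments} gives $\kappa_p^*\ge\frac{3p-2}{\sqrt2}\gamma_p^*$.

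Finally, let $p=2$. Since $A_tU_t\ge0$, the choice $\psi(u)=u$ in (\ref{reflection}) gives
\[
\E S_L=2\int_0^L\E(A_tU_t)\,dt=2\int_0^L\E(X_tU_t)\,dt=\E X_L^2=L(1+o(1)),
\]
so $\gamma_2^*=1$. The same cancellation after the first zero is behind the asymptotic unbiasedness proved in \cite{MP}. Repeating the computation of section \ref{small p} with $\theta=0$ and ${\mathcal E}^*(p)=(\kappa_p^*/\gamma_p^*)^2$, we arrive at the following:

\begin{theorem}
\label{th:crossings}
Let $p\ge1$ and $y_2=0$, and define
\[
\check\sigma^p=\frac{1}{\gamma_p^*\,\epsilon^{p-2}\,T}\sum_{(s,t)}|Y^1_t-Y^1_s|^p,
\]
where $(s,t)$ goes through the maximal open subintervals of $(0,T)$ on which the derivative of $Y^1$ does not vanish. Then, as $T/\epsilon^2\to\infty$,
\[
\E\left(\check\sigma^p-\sigma^p\right)^2=\sigma^{2p}\,\frac{\epsilon^2}{T}\left({\mathcal E}^*(p)+\bigO\big(\epsilon/\sqrt T\big)\right),
\]
where $\frac12(3p-2)^2\le{\mathcal E}^*(p)<\infty$. For $T=\epsilon^\alpha$ with $\alpha<2$, the $L_2$-error is of exact order $\epsilon^{\frac{2-\alpha}2}$. For $p=2$, the normalizing constant is $T$, so $\check\sigma^2$ can be computed without knowing $\epsilon$.
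\end{theorem}

\end{document}
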